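# THE MINIMAX COST OF COMPARING TWO TEMPERATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shared seeds make it cheaper to estimate how often one generator beats another, and the standard test case is a language model at two nearby temperatures. We show that, in the worst case, the freedom to sample at other temperatures is worth more than the shared seed. Suppose responses have $n$ tokens from a vocabulary of size $V$, and the two inverse temperatures differ by a factor $1+\Delta$. Put $\kappa=\min\{1,n\Delta\log V\}$ and $\tau=\min\{1,\sqrt n\,\Delta\log V\}$, and measure cost in units of $\varepsilon^{-2}\log(1/\delta)$ for error $\varepsilon$ and failure probability $\delta$. With coupled sampling at the two temperatures, the minimax number of generation calls is $\Theta(\kappa)$. With freely chosen temperatures it is $\Theta(\min\{1,\tau^2\log(\tau/\varepsilon)\})$. The estimator attaining this rate uses the same order of judgments, and it needs no seeds, token probabilities, or identical responses. The matching lower bound allows pairs of responses at any two temperatures to share their noise. Revealing the logits removes exactly the logarithm. These rates hold for large $n$, $V\ge n^2$, $\varepsilon$ at most a small multiple of $\tau$, and $\varepsilon,\delta\ge e^{-n}$. The lower bounds use strict quality rankings and assume that only generated responses are judged.

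## 1 INTRODUCTION

Choosing a decoding temperature requires comparing configurations that are almost the same. Their win probability is close to one half, so a useful estimate needs many responses and many judgments. When the two configurations share sampling noise, their responses often coincide (Benz et al., 2026). Crossed comparison turns this agreement into savings without changing the independent-output win probability (Anonymous, 2026; see also Luo, 2026). If coupled responses differ with probability $q$, it needs about $q/\varepsilon^2$ generations and $q^2/\varepsilon^2$ judgments, and both orders are necessary in the worst case.

That lower bound concerns an evaluator who can sample only the two generators being compared. The principal experiments for crossed comparison, however, change the temperature of one model. An evaluator who can request two temperatures can usually request a third. We ask how far this extra freedom lowers the cost.

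There is room for improvement because agreement is fragile. Each token is another chance for coupled responses to separate, so the mismatch can grow linearly in the response length. The statistical distance between the two response distributions grows at most like its square root. For long responses, almost every coupled pair can differ while the two distributions remain close.

We introduce *shifted comparison*. It judges a reference response against a response drawn at a randomly shifted temperature, where the change in quality is large enough to see. A signed rescaling then recovers the win probability at the temperature of interest. The rescaling is valid for every softmax model and every bounded antisymmetric judge, because the response distribution extends to complex temperatures with controlled total mass.

We also prove that this method is minimax optimal for long responses and large vocabularies, including its logarithmic factor. Coupling pairs of responses does not improve the rate, whereas access to the logits improves it by exactly that factor. In one example, every evaluator confined to the two temperatures needs order $n^2$ calls. Shifted comparison needs order $n\log n$, and an evaluator with the logits needs order $n$.

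## 2 Shifted comparison

A prompt $X$ is drawn from a fixed distribution. A model assigns to each prompt and prefix a logit vector $\ell\in[-\infty,\infty)^V$ with at least one finite entry, where $V\ge2$. At *offset* $z>-1$, it draws the next token $w$ with probability

$$p_z(w)\propto e^{(1+z)\ell_w}.$$

Let $P_z$ be the law of a response of $n$ tokens, with the prompt suppressed. Infinite logits accommodate early termination and top-$k$ filtering. Rescaling the logits puts the reference temperature at offset zero.

The judge is a function $h_X(y,y')\in[0,1]$ with $h_X(y,y')+h_X(y',y)=1$. For a given $\Delta>0$, the target is

$$W=\mathbb E\,h_X(A,B),\qquad A\sim P_\Delta,\quad B\sim P_0,\quad A\perp B\mid X .$$

Logarithms are natural, and $c,C$ denote positive universal constants. We use the notation

$$\kappa=\min\{1,n\Delta\log V\},\quad \tau=\min\{1,\sqrt n\,\Delta\log V\},\quad L=\log\frac\tau\varepsilon,\quad U=\frac{\log(1/\delta)}{\varepsilon^2}.$$

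**Two scales.** The function $\log^2$ is concave on $[e,\infty)$. For any distribution $p$ on $V$ tokens, Jensen's inequality therefore gives $\mathrm{Var}_p(\log p)\le\mathbb E_p\log^2(e/p)\le\log^2(eV)$. Since $\log p_z$ equals $(1+z)\ell$ up to a constant,

$$\mathrm{Var}_{p_z}(\ell)\le\nu^2,\qquad \nu=5\log V,\qquad z\ge-\tfrac12. \tag{1}$$

This variance is the second derivative of the log-partition function, so $\mathrm{KL}(p_\Delta\|p_0)\le\nu^2\Delta^2/2$. The chain rule and Pinsker's inequality give

$$\mathrm{KL}(P_\Delta\|P_0)\le n\nu^2\Delta^2/2,\qquad \mathrm{TV}(P_\Delta,P_0)\le3\tau. \tag{2}$$

Shared Gumbel noise makes two token draws differ with probability at most twice their total variation distance (Daliri et al., 2025). A union bound over positions gives $q\le5\kappa$. Thus $\tau$ bounds the distance between the generators, while $\kappa$ bounds their mismatch.

### 2.1 COMPLEX TEMPERATURES

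The formula for $p_z$ makes sense for complex $z$ wherever its normalizer is nonzero. The next lemma supplies such a region without any assumption on the logits.

**Lemma 1 (Mass at complex offsets).** *Let $0<a\le1/\nu$. For every model and prompt, each $P_z(y)$ is analytic on a neighborhood of the disc $|z|\le a$. On that disc,*

$$\sum_y|P_z(y)|\le e^{n\nu^2a^2}.$$

*Proof.* Write $z=\alpha+i\beta$, and note that $|\alpha|\le1/2$. At any prefix, the modulus of the normalizer at $z$, divided by the normalizer at $\alpha$, is

$$\left|\mathbb E_{p_\alpha}e^{i\beta\ell}\right|\ge\mathbb E_{p_\alpha}\cos\big(\beta(\ell-\mathbb E_{p_\alpha}\ell)\big)\ge1-\frac{\beta^2\nu^2}2\ge e^{-\nu^2a^2}.$$

The normalizer is therefore nonzero, and $\sum_w|p_z(w)|\le e^{\nu^2a^2}$. Sum over the response one token at a time, starting from the last. □

Let $F(z)$ be the win probability of $P_z$ against $P_0$, minus one half. Then $F(0)=0$ and $F(\Delta)=W-1/2$. Lemma 1 implies that $F$ is close to a polynomial of degree $O(L)$ on an interval that can be much wider than $\Delta$.

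### 2.2 THE SHIFTED SCORE

We use the interpolation formula of Riesz (1914). For an integer $d\ge1$ and $1\le j\le2d$, put

$$\theta_j=\frac{(2j-1)\pi}{2d},\qquad \pi_j=\frac1{4d^2\sin^2(\theta_j/2)}.$$

The numbers $\pi_j$ sum to one, and every trigonometric polynomial $t$ of degree at most $d$ satisfies

$$t'(\theta)=d\sum_{j=1}^{2d}(-1)^{j+1}\pi_j\,t(\theta+\theta_j). \tag{3}$$

Suppose that $1\le L\le n$ and $\tau^2L\le1/200$. Set

$$d=\lceil7L\rceil,\qquad R=\frac1{e\nu}\sqrt{\frac Ln},\qquad \theta_*=\arcsin(\Delta/R).$$

Appendix A checks that $\Delta\le R$. One trial consists of three steps.

1. Draw $\theta$ uniformly from $[0,\theta_*]$, and independently draw $j$ with probability $\pi_j$. Put $z=R\sin(\theta+\theta_j)$.
2. At a fresh prompt, draw independent responses $A\sim P_z$ and $B\sim P_0$.
3. Obtain one judgment and record the score

$$S=(-1)^{j+1}d\,\theta_*\left(h_X(A,B)-\tfrac12\right).$$

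**Lemma 2 (Small range and small bias).** *Under these conditions, every model and judge satisfy*

$$|S|\le88\,\tau\sqrt L,\qquad \left|\mathbb ES-(W-\tfrac12)\right|\le\varepsilon/2 .$$

The proof is in Appendix A. An ordinary judgment has range one. The shifted score carries the same mean, up to the stated bias, in a range of order $\tau\sqrt L$.

## 3 RESOURCE COMPLEXITY

A *call* selects a fresh or previously drawn prompt and two offsets $z,z'$. At each position it draws a fresh vector of independent Gumbel variables. Each of the two responses takes the token that maximizes its own scaled logits plus this common vector. The call returns both responses and hides the noise. A *plain call* has $z=z'$ and amounts to one ordinary sample. Calls with $(z,z')=(\Delta,0)$ are those used by crossed comparison.

An evaluator adaptively makes $G$ calls and $J$ judgments. Each judgment compares two responses generated at the same prompt. The evaluator is *accurate* if its output satisfies $\mathbb P(|\widehat W-W|>\varepsilon)\le\delta$ on every instance.

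### 3.1 AN UPPER BOUND WITHOUT COUPLING

**Theorem 3 (Cost of shifted comparison).** *Let $V\ge2$, $1\le L\le n$, and $0<\delta\le1/2$. There is a nonadaptive evaluator that uses only plain calls, is accurate for every model, prompt distribution, and judge, and has*

$$G=2J,\qquad J\le C\min\{1,\tau^2L\}\,U.$$

The evaluator averages shifted scores when $\tau^2L\le1/200$, and averages ordinary judgments otherwise. Appendix A gives the sample sizes.

### 3.2 GENERATION AND JUDGMENT LOWER BOUNDS

For universal constants $n_0$ and $c_0>0$, the lower bounds assume

$$n\ge n_0,\qquad V\ge n^2,\qquad e^{-n}\le\varepsilon\le c_0\tau,\qquad e^{-n}\le\delta\le1/16. \tag{4}$$

We take $c_0\le1/e$, so (4) implies $1\le L\le n$. All hard instances have one prompt and a judge induced by a strict ranking of the responses. Accuracy is required only on such instances.

**Theorem 4 (Optimality with arbitrary temperatures).** *Assume (4). Every accurate evaluator, including one that makes coupled calls at adaptively chosen pairs of offsets, has an instance on which*

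$$\mathbb E\left[\min\{G,J\}+e^{-n/L}G\right]\ge c\min\{1,\tau^2L\}\,U .$$

In particular, the number of calls in Theorem 3 is optimal. Its number of judgments is also optimal unless the evaluator spends order $e^{n/L}$ times as many calls. Some dependence on $G$ is to be expected, since sufficiently many calls reveal the response probabilities.

The next theorem covers evaluators with less or more access.

**Theorem 5 (Two temperatures, and known logits).** *Assume (4), and consider an accurate evaluator.*

*(a) If it makes only plain calls at offsets $0$ and $\Delta$, some instance has $\mathbb EG\ge cU$.*

*(b) If it makes coupled calls with offsets in $\{0,\Delta\}$, some instance has $\mathbb EG\ge c\kappa U$. Moreover, for each integer $1\le k\le n$, some instance has*

$$\mathbb E\left[k^2J+2^{-k}\kappa G\right]\ge c\kappa^2U.$$

*(c) If it is given all the logits and may use any offsets, some instance has $\mathbb E\min\{G,J\}\ge c\tau^2U$.*

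Taking $k$ to be a large constant in (b) shows that $O(\kappa U)$ calls force $\Omega(\kappa^2U)$ judgments for large $n$.

Both theorems use one construction. Each prefix has a hidden favorite token, and the temperature controls how often favorites are chosen. Quality depends on the hidden pattern of favorites through a function that oscillates with the temperature. The function's mean is small at every temperature, yet its slope at the reference is as large as Lemma 1 permits, up to a constant. A coupled pair exposes only a few positions of the pattern, too few to amplify this mean. Appendix B contains the proofs.

## 4 COMPARING EVALUATION COSTS

Known estimators match the three parts of Theorem 5.

**Independent comparison.** Averaging ordinary judgments and applying Hoeffding's inequality takes $O(U)$ calls and judgments.

**Crossed comparison.** Lemma 1 of Anonymous (2026) gives an unbiased score in $[0,1]$ that uses two calls, has variance at most $q/2$, and needs at most $4q$ judgments in expectation. We have $q\le5\kappa$ and $\varepsilon\le\kappa$. Bernstein's inequality then gives $O(\kappa U)$ calls and $O(\kappa^2U)$ expected judgments.

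**Likelihood ratios.** With known logits, draw $A\sim(P_0+P_\Delta)/2$ and $B\sim P_0$, and record

$$2\,\frac{P_\Delta(A)-P_0(A)}{P_\Delta(A)+P_0(A)}\left(h_X(A,B)-\tfrac12\right).$$

This score has mean $W-1/2$. At each prompt its second moment is at most $\sum_y(\sqrt{P_\Delta(y)}-\sqrt{P_0(y)})^2$, which is at most $13\tau^2$ by (2). A median of means uses $O(\tau^2U)$ calls and judgments.

Table 1: Costs under (4), in units of $U$ and up to universal constants. The third column is minimax. The last column is the upper bound for the listed method.

| Access | Method | Calls | Judgments |
|---|---|---|---|
| Two temperatures, plain calls | Independent | $1$ | $1$ |
| Two temperatures, coupled calls | Crossed | $\kappa$ | $\kappa^2$ |
| Any temperature, plain calls | Shifted | $\min\{1,\tau^2L\}$ | $\min\{1,\tau^2L\}$ |
| Any temperatures, coupled calls | Shifted | $\min\{1,\tau^2L\}$ | $\min\{1,\tau^2L\}$ |
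| Known logits | Likelihood ratio | $\tau^2$ | $\tau^2$ |

**Size of the improvement.** When $n\Delta\log V\le1$, we have $\kappa^2=n\tau^2$. Shifted comparison then improves the worst-case judgment cost of crossed comparison by a factor of order $n/L$. It improves the generation cost by a factor of order $n/(\kappa L)$.

For example, take $\Delta=1/(n\log V)$, $\varepsilon=1/n$, and $\delta=1/16$. The first two rows require $\Theta(n^2)$ calls, the next two require $\Theta(n\log n)$, and the last requires $\Theta(n)$.

**Scope.** These are worst-case rates with unoptimized constants. At the settings of the experiments in Anonymous (2026), the parameter $\tau$ equals one, so Theorem 3 promises no saving there. Crossed comparison also adapts to the actual mismatch and applies to changes such as quantization, which shifted comparison does not address. Lemma 1 excludes nucleus sampling, whose support varies with the temperature. Theorem 4 does not cover reusing one seed for more than two responses or forcing a prefix.

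## 5 Related work

**Coupled generation.** Benz et al. (2026) evaluate language models under shared token noise, and Daliri et al. (2025) bound the disagreement of such samplers. The closest work is crossed comparison (Anonymous, 2026; Luo, 2026), from which we take the target and the separate accounting of calls and judgments. Theorem 3 of Anonymous (2026) proves the $q$ and $q^2$ laws for an abstract pair of generators. Our Theorem 5(b) recovers those laws for temperature changes, with the stated restriction on calls in the judgment bound. Theorems 3 and 4 give the rate that replaces them when other temperatures are available.

**Access to probabilities.** Likelihood-ratio estimators and their comparison with common random numbers are classical (Glynn, 1990; Glasserman, 2004). Zhang et al. (2026) use sequence probabilities to couple checkpoints maximally and avoid scoring responses that cancel. Price et al. (2026) study total variation estimation under several forms of autoregressive access. For temperature comparisons, we identify the exact order of the loss from hiding probabilities.

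**Derivatives from distant evaluations.** Randomized higher-order differences go back to Polyak & Tsybakov (1990). Shift rules for quantum circuits compute derivatives from distant parameter values, using formulas of the same type as (3) (Wierichs et al., 2022; Theis, 2023). Polynomial approximation inside a zero-free region is a standard tool for partition functions (Barvinok, 2016). We borrow these ideas. Lemma 1 makes them applicable to arbitrary autoregressive models at a scale that Theorem 4 shows to be optimal.

**Lower bounds from oscillating functions.** Population recovery and the estimation of binomial mixtures rely on bounded functions whose expectations are prescribed polynomials (Polyanskiy et al., 2017; Vinayak et al., 2019). Our hard function is in this tradition, and its product form lets it tolerate the information exposed by coupling. The testing step uses adaptive change of measure (Kaufmann et al., 2016).

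## 6 Conclusion

For long responses and large vocabularies, the worst-case cost of comparing two temperatures is governed by the distance between the generators once the evaluator may choose other temperatures. Signed judgments at shifted temperatures attain the minimax rate from ordinary samples. Coupled pairs improve that rate by at most a constant, and known logits improve it by at most one logarithmic factor.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked, and no experiments were run.

## A GUARANTEE FOR THE SHIFTED SCORE

We prove Lemma 2 and then Theorem 3. Until the last paragraph, assume $1\le L\le n$ and $\tau^2L\le1/200$.

**Range.** Since $\tau<1$, we have $\tau=\sqrt n\,\Delta\log V$. Hence $\Delta/R=5e\tau/\sqrt L\le1$. The inequalities $x\le\arcsin x\le\pi x/2$ give

$$\Delta/R\le\theta_*\le22\tau/\sqrt L. \tag{5}$$

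As $d\le8L$, it follows that $|S|\le d\theta_*/2\le88\tau\sqrt L$.

**Polynomial approximation.** Put $a=eR=\sqrt{L/n}/\nu\le1/\nu$. At each prompt, Lemma 1 shows that

$$\sum_{y,y'}P_z(y)P_0(y')\left(h_X(y,y')-\tfrac12\right)$$

is analytic and bounded by $e^L/2$ on $|z|\le a$. By Cauchy's estimate, its $k$th Taylor coefficient has modulus at most $e^La^{-k}/2$. Averaging over prompts gives the same bounds for the coefficients of $F$. If $Q$ is the Taylor polynomial of $F$ of degree $d$, then $Q(0)=0$ and

$$|F(z)-Q(z)|\le e^L\left(\frac{|z|}a\right)^{d+1}\le\frac{|z|}R\,e^{L-d-1}\qquad\text{for }|z|\le R. \tag{6}$$

**Bias.** The definition of a trial gives

$$\mathbb ES=\int_0^{\theta_*}d\sum_{j=1}^{2d}(-1)^{j+1}\pi_j\,F\big(R\sin(\theta+\theta_j)\big)\,\mathrm d\theta .$$

By (6), replacing $F$ with $Q$ changes this integral by at most $d\theta_*e^{L-d-1}$. The function $\theta\mapsto Q(R\sin\theta)$ is a trigonometric polynomial of degree at most $d$. By (3), the new integral equals $Q(\Delta)-Q(0)=Q(\Delta)$.

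Equations (5) and (6) also give $|Q(\Delta)-F(\Delta)|\le\theta_*e^{L-d-1}$. Since $xe^{-x}$ decreases for $x\ge1$,

$$|\mathbb ES-F(\Delta)|\le(d+1)\theta_*e^{L-d-1}\le22\tau(7L+1)e^{-6L-1}\le\tfrac12\tau e^{-L}=\varepsilon/2 .$$

The last inequality is $44(7L+1)e^{-5L-1}\le1$, which holds for $L\ge1$. This proves Lemma 2.

**Sample size.** Return $1/2$ plus the mean of

$$N=\left\lceil2(d\theta_*)^2\varepsilon^{-2}\log(2/\delta)\right\rceil$$

independent scores. By Hoeffding's inequality, the sampling error exceeds $\varepsilon/2$ with probability at most $\delta$. If instead $\tau^2L>1/200$, average $\lceil\log(2/\delta)/(2\varepsilon^2)\rceil$ ordinary judgments. In both cases a trial uses two plain calls and one judgment, and the number of trials is at most $C\min\{1,\tau^2L\}U$. This proves Theorem 3. □

## B LOWER BOUNDS UNDER A STRICT RANKING

Assume (4), with $n_0$ sufficiently large and $c_0$ sufficiently small. The construction has a parameter $\Lambda$. We take $\Lambda=L$ for Theorem 4 and $\Lambda=1$ for Theorem 5. The notation $\asymp$ hides universal constants.

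### B.1 The family of instances

**The model.** Put $M=\lfloor n/4\rfloor\ge n/5$ and $D=\lfloor\sqrt V\rfloor\ge n$. At the first $n-2M$ positions all logits are zero. These tokens form a *tag*, which is uniform on $T\ge n^n$ values at every temperature. The two responses of a call have the same tag. The remaining $2M$ positions are *active*.

Fix $D$ disjoint groups of $D$ tokens. For every prefix preceding an active position, independently choose a uniform group and a uniform *favorite* in that group. Give the favorite the logit $\log(D-1)$, the other members of the group the logit $0$, and all other tokens the logit $-\infty$.

For a response $y$, let $s_t(y)=1$ if its $t$th active token is the favorite at its prefix, and let $s_t(y)=-1$ otherwise. For every realization of the model, these signs are independent under $P_z$, with common mean

$$m(z)=\tanh\left(\tfrac z2\log(D-1)\right).$$

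Write $m=m(\Delta)$. Then $m\asymp\min\{1,\Delta\log V\}$ and $\min\{1,Mm\}\asymp\kappa$.

**The oscillating function.** Define

$$\lambda=\min\left\{\sqrt{\frac\Lambda{20M}},\ \frac1{2Mm}\right\},\qquad \phi(u,u')=1+i\lambda u-\lambda^2uu',$$

$$g(y)=\operatorname{Im}\prod_{r=1}^M\phi\big(s_{2r-1}(y),s_{2r}(y)\big).$$

Since $\Lambda\le n\le5M$, we have $\lambda^2\le1/4$. For $u,u'\in[-1,1]$,

$$|\phi(u,u')|\le e^{2\lambda^2},\qquad |\phi(u,u)|^2=1-\lambda^2u^2+\lambda^4u^4\le1. \tag{7}$$

In particular, $|g|\le e^{\Lambda/10}$. The product is affine in each sign. Its expectation under independent signs is therefore obtained by substituting their means.

It follows that $\mathbb E_{P_0}g=0$ and $\mathbb E_{P_\Delta}g=\operatorname{Im}\phi(m,m)^M$. Put $w=\lambda m\le1/(2M)$. The argument of $\phi(m,m)$ lies in $[0.9w,4w/3]$, and $|\phi(m,m)|^M\ge(1-w^2)^M\ge3/4$. Using $\sin x\ge0.9x$ on $[0,2/3]$, we obtain

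$$\mathbb E_{P_\Delta}g\ge M\lambda m/2. \tag{8}$$

**The ranking.** Set

$$b=\frac{24\varepsilon}{M\lambda m}\asymp\frac{\varepsilon}{\min\{1,\tau\sqrt\Lambda\}}. \tag{9}$$

Then $b|g|\le Ce^{-L}e^{L/10}\le1/2$ when $c_0$ is small.

Fix a hypothesis $\sigma\in\{-1,1\}$. Given the model, assign independently to each response $y$ a bit $\xi(y)\in\{-1,1\}$ with mean $\sigma bg(y)$. Its quality is $\xi(y)$ plus an independent uniform variable on $(0,1)$. The judge prefers higher quality and returns $1/2$ on identical responses. The ranking is strict almost surely. This defines a prior over instances for each $\sigma$.

**Separation of the targets.** Given the model, the mean of $h(y,y')$ is $1/2+\sigma b(g(y)-g(y'))/4$. By (8) and (9), the prior mean of $\sigma(W-1/2)$ is at least $3\varepsilon$.

To prove concentration, use antisymmetry to write $W-1/2=T^{-2}\sum_{\alpha,\beta}w_{\alpha\beta}$. Here $\alpha,\beta$ range over tags, and

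$$w_{\alpha\beta}=\sum_{y,y'}\big(P_\Delta(y\mid\alpha)-P_0(y\mid\alpha)\big)P_0(y'\mid\beta)\left(h(y,y')-\tfrac12\right).$$

Applying (2) to the continuation of a tag gives $|w_{\alpha\beta}|\le3\tau$. The logits and qualities belonging to different tags are independent. Changing those of one tag changes $W$ by at most $12\tau/T$. By the bounded differences inequality (McDiarmid, 1989), $W$ deviates from its mean by more than $\varepsilon$ with probability at most

$$2\exp\left(-\frac{T\varepsilon^2}{72\tau^2}\right)\le2\exp\left(-\frac{n^ne^{-2n}}{72}\right)\le\delta .$$

Consequently, under either prior, an accurate evaluator satisfies

$$\mathbb P_\sigma\big(\sigma(\widehat W-\tfrac12)>0\big)\ge1-2\delta. \tag{10}$$

### B.2 What one call reveals

Consider a call whose tag has not appeared before, with offsets $z,z'$ and responses $y,y'$. Let $\mu$ and $\mu'$ be the conditional means of $g(y)$ and $g(y')$ given these responses. Put $I=\mu^2+\mu'^2$.

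A position is *exposed* if it is the first position where the responses differ, or if it is a later position where their tokens belong to the same group. Let $K$ be the number of exposed positions. Thus $K=0$ exactly when $y=y'$.

**Lemma 6 (Few positions are exposed).** *For all offsets,*

$$\mathbb E\left[e^{2K}\mathbf 1\{K\ge1\}\right]\le C\,\mathbb P(y\ne y'),\qquad I\le2e^{4\lambda^2K}. \tag{11}$$

*If $\Lambda=1$ and $z,z'\in\{0,\Delta\}$, then also*

$$\mathbb P(y\ne y')\le C\kappa,\qquad b^2I\le C\varepsilon^2\left(1+\frac K{Mm}\right)^2. \tag{12}$$

*Proof.* After the first difference, the two prefixes are distinct and their groups are independent. Each later position is exposed with conditional probability $1/D$. Given a mismatch, $K-1$ is therefore dominated by a binomial variable with mean $2M/D\le1/2$. This proves the first bound in (11).

Each active position uses a fresh Gumbel vector and prefixes not previously visited. The joint law of its tokens and signs depends on the past only through whether the two prefixes agree. Hence, conditional on all the tokens, the signs at different positions are independent. There are two kinds of unexposed position.

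- Before the first difference, both responses choose the same token. By symmetry among tokens, the conditional mean of the sign is a number $m_*$ depending only on $z,z'$.
- After the first difference, the responses use different groups, and hence disjoint Gumbel coordinates and independent favorites. By symmetry within groups, the conditional means are $m(z)$ and $m(z')$.

If neither of the positions $2r-1,2r$ is exposed, both are of the same kind. The two signs of $y$ then have equal conditional means, and by (7) their factor has modulus at most one. At most $K$ factors remain, each of modulus at most $e^{2\lambda^2}$. Thus $|\mu|\le e^{2\lambda^2K}$. The same holds for $\mu'$, which proves (11).

Now let $z,z'\in\{0,\Delta\}$. At a common prefix, raising the offset can only change a non-favorite token into the favorite. For unequal offsets, the tokens differ with probability $m/2$, and $m_*=m/(2-m)$. For equal offsets, the tokens agree and $m_*\in\{0,m\}$. Therefore $\mathbb P(y\ne y')\le\min\{1,Mm\}\le C\kappa$, and every unexposed sign has conditional mean in $[0,m]$.

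For $u,u'\in[-1,1]$ we have $|\arg\phi(u,u')|\le4\lambda|u|/3$. When $\Lambda=1$, the product of the moduli of the $M$ factors is at most $e^{1/10}$. Bounding the sine of the total argument by its absolute value gives

$$|\mu|,\ |\mu'|\le2\lambda(Mm+K).$$

Together with (9), this proves (12). □

### B.3 From information to cost

**Lemma 7 (Testing inequality).** *Fix $\gamma\ge0$, and suppose $\mathbb E(I-\gamma)_+\le\zeta$ for every pair of offsets the evaluator may use. Under the prior with $\sigma=1$, an accurate evaluator satisfies either $\mathbb EG\ge e^nU$ or*

$$b^2\left(\gamma\,\mathbb E\min\{G,2J\}+\zeta\,\mathbb EG\right)\ge\tfrac1{64}\log(1/\delta). \tag{13}$$

*Proof.* Suppose $\mathbb EG<e^nU$. By (4), $e^nU\le ne^{3n}\le\sqrt T/100$. Stop the execution as soon as a tag repeats. By Markov's inequality, more than $\sqrt T/4$ calls occur with probability at most $1/25$. A repeat among the first $\sqrt T/4$ tags has probability at most $1/32$.

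Let $E$ be the event that the evaluator finishes before any repeat and returns $\widehat W>1/2$. Equation (10) gives $\mathbb P_+(E)\ge3/4$ and $\mathbb P_-(E)\le2\delta$. By data processing, the relative entropy between the stopped transcripts under the two priors is at least

$$\tfrac34\log\frac1{2\delta}-\log2\ \ge\ \tfrac14\log(1/\delta). \tag{14}$$

Augment the transcript as follows. When a response from a call is first judged, *open* that call by revealing the qualities of both its responses. These qualities determine all judgments, and at most $\min\{G,2J\}$ calls are opened.

Before a repeat, different calls involve independent parts of the instance. Generated responses, tie-breaking variables, and the evaluator's own randomness have the same conditional laws under both hypotheses. Only the revealed bits contribute relative entropy.

If $y\ne y'$, the conditional probability of the bit values $(\xi,\xi')$ on opening is

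$$\tfrac14\left(1+\sigma b(\xi\mu+\xi'\mu')+b^2\xi\xi'\,\mathbb E[g(y)g(y')\mid y,y']\right).$$

Each such probability is at least $1/16$, because $b|g|\le1/2$. The last term is the same under both hypotheses. Bounding relative entropy by the chi-square divergence gives a contribution of at most $16b^2I$. If $y=y'$, there is one bit, and the contribution is at most $8b^2\mu^2$.

Apply the chain rule to finite prefixes of the transcript and pass to the limit. The total relative entropy is at most $16b^2\,\mathbb E\sum_{\text{opened}}I$. Moreover,

$$\sum_{\text{opened}}I\le\gamma\min\{G,2J\}+\sum_{\text{calls before a repeat}}(I-\gamma)_+ .$$

Conditioning on the history before each call bounds the expectation of the last sum by $\zeta\,\mathbb EG$. Comparing with (14) proves (13). □

### B.4 Completing the proofs

It suffices to prove each bound in expectation under the prior with $\sigma=1$, since some instance then satisfies it. The alternative $\mathbb EG\ge e^nU$ in Lemma 7 already implies Theorem 4 and Theorem 5(a) and (b), because $L\ge1$, $\kappa\le1$, and $k\le n$. For those statements we may therefore assume (13).

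**Proof of Theorem 4.** Take $\Lambda=L$ and $\gamma=2e$. By (11), $I>\gamma$ requires $K>1/(4\lambda^2)\ge n/L$. Since $4\lambda^2\le1$,

$$(I-\gamma)_+\le2e^{K}\mathbf 1\{K>n/L\}\le2e^{-n/L}e^{2K}\mathbf 1\{K\ge1\}.$$

We may thus take $\zeta=Ce^{-n/L}$. Substituting (9) into (13) gives

$$\mathbb E\left[\min\{G,J\}+e^{-n/L}G\right]\ge c\,b^{-2}\log(1/\delta)\ge c\min\{1,\tau^2L\}\,U. \qquad\square$$

**Proof of Theorem 5(a).** Take $\Lambda=1$ and $\gamma=0$. A plain call has $K=0$, so (12) allows $b^2\zeta=C\varepsilon^2$. Then (13) gives $\mathbb EG\ge cU$. □

**Proof of Theorem 5(b).** Again take $\Lambda=1$. By (11) and (12), for every integer $k\ge0$,

$$\mathbb E\left[K^2\mathbf 1\{K>k\}\right]\le C\kappa2^{-k}.$$

Also, (12) gives $b^2I\le C\varepsilon^2(1+K^2/\kappa^2)$. With $\gamma=0$ we may take $b^2\zeta=C\varepsilon^2/\kappa$, and (13) yields $\mathbb EG\ge c\kappa U$.

For $k\ge1$, choose $b^2\gamma=C\varepsilon^2k^2/\kappa^2$ with the constant large enough that $I\le\gamma$ whenever $K\le k$. We may then take $b^2\zeta=C\varepsilon^22^{-k}/\kappa$. Now (13) gives

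$$\mathbb E\left[k^2J+2^{-k}\kappa G\right]\ge c\kappa^2U. \qquad\square$$

**Proof of Theorem 5(c).** Take $\Lambda=1$ and reveal the entire model, whose law does not depend on $\sigma$. Reveal the quality of each response when it is first judged. At most $2\min\{G,J\}$ qualities are revealed.

Given the model, the bits are independent, and each contributes relative entropy at most $8b^2g^2\le10b^2$. By (10), the bound (14) holds for the full transcript. Hence

$$20b^2\,\mathbb E\min\{G,J\}\ge\tfrac14\log(1/\delta).$$

Since $b\asymp\varepsilon/\tau$, this gives $\mathbb E\min\{G,J\}\ge c\tau^2U$. □
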